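\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\numberwithin{equation}{section}
\title{State-Space Thresholds for Asymptotic Normality\\ in Markov Chains and Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a statistic of a dynamic network is asymptotically normal if mixing is assumed only for its summands, and only for $k$ of them at a time. The statistic is a sum of $T$ bounded functions of a Markov chain with $q$ states, and the answer depends on $q$. For $k\ge4$ we prove a central limit theorem, with no assumption on the transition probabilities, whenever
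\[
\log q=o\big((\log T)^{\kappa/(\kappa+1)}\big),\qquad \kappa=\lfloor\log_2k\rfloor .
\]
In the time-homogeneous case $\log q=o(\log T)$ is enough. Neither $o$ can be replaced by $O$, even when the summands are $k$-wise independent signs. This determines, up to a constant factor, how many bits of memory a $k$-wise independent counterexample to the central limit theorem needs.
\end{abstract}

\section{Introduction}

Estimators for dynamic networks typically add up, over time, a bounded function of the last few graphs. In the nonparametric link prediction model of Sarkar, Chakrabarti and Jordan~\cite{SCJ}, these windows of graphs form a finite Markov chain. When the network is fixed and the number $T$ of snapshots grows, the chain eventually mixes within a closed class, and a normal limit follows. This argument is not uniform over models. A community can persist for longer than the whole study, and even a chain with two states can mix arbitrarily slowly.

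The same paper suggests a more economical hypothesis. Its version of Stein's method~\cite[Section~6]{SCJ} is stated in terms of mixing coefficients between \emph{individual summands}. A condition of this kind involves only low-dimensional marginals of the quantity being summed, and it leaves the rest of the network free to evolve slowly. It cannot be sufficient on its own: for every $k$ there are bounded $k$-wise independent sequences that violate the central limit theorem~\cite{Janson,Pruss,BP}. But the summands in~\cite{SCJ} are also functions of a chain with finitely many states. This leads to the following question.

\begin{quote}
\emph{Does mixing of a bounded number of summands imply asymptotic normality when the underlying chain is finite? If so, how many states can the chain have?}
\end{quote}

We have not found this question in the literature. Our answer has three parts.

(1) \emph{A central limit theorem for arbitrary finite chains:} Mixing of two or three summands is not enough, but mixing of four is. With $k\ge4$ summands the chain may have $\exp\{o((\log T)^{\kappa/(\kappa+1)})\}$ states, where $\kappa=\lfloor\log_2k\rfloor$. Its transitions may change arbitrarily with time, as they do in a seasonal network. The exponent is $2/3$ for $4\le k\le7$, it is $3/4$ for $8\le k\le15$, and it improves only when $k$ reaches a power of two.

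(2) \emph{A larger range for homogeneous chains:} If the dynamics and the statistic do not depend on the date, then $T^{o(1)}$ states are allowed, already for $k=4$. The chain may be reducible or periodic, and it may start anywhere.

(3) \emph{Matching counterexamples:} We construct $k$-wise independent signs whose sum is not asymptotically normal, using memory of the critical order in both cases. The examples can be realized as a single edge in the model of~\cite{SCJ}.

Section~\ref{sec:model} sets up the problem and states the results, and Section~\ref{sec:construct} gives the counterexamples. Section~\ref{sec:reduce} reduces weak convergence to a statement about predicting block sums. We prove that statement for general chains in Section~\ref{sec:general} and for homogeneous chains in Section~\ref{sec:hom}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes. Some shorter proofs are collected in the Appendix.

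\section{The Model and the Thresholds}\label{sec:model}

\subsection{The Model}

For each $T$, let $S_1,\dots,S_T$ be a Markov chain on at most $q=q_T\ge2$ states, and let $Y_t=f_t(S_t)$ be real. The initial law, the transition matrices and the functions may all depend on $T$, and the last two may depend on $t$. Put
\[
\sigma_T^2=\var\Big(\sum_{t=1}^TY_t\Big),\qquad W=\frac1{\sigma_T}\sum_{t=1}^TY_t .
\]
We call the model \emph{homogeneous} if, for each $T$, there is a single transition matrix and $Y_t=f(S_t)-Ef(S_t)$ for a single function $f$ with $|f|\le1$. Stationarity is not required.

The mixing coefficient of order $k$ is
\[
\alpha_k(r)=\sup|P(A\cap A')-P(A)P(A')|.
\]
The supremum is over $A\in\sigma(Y_t:t\in J)$ and $A'\in\sigma(Y_t:t\in J')$, for sets of times with $|J|+|J'|\le k$ and $\min J'-\max J\ge r$. Thus $\alpha_2$ is the coefficient defined in~\cite[Section~6]{SCJ}, and $\alpha_k(r)=0$ for all $r\ge1$ when the $Y_t$ are $k$-wise independent.

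\begin{assumption}\label{ass}
We have $EY_t=0$ and $|Y_t|\le1$. There are constants $B,c>0$, independent of $T$, such that $\sigma_T^2\ge cT$ and $\alpha_k(r)\le Br^{-k}$ for all $r\ge1$.
\end{assumption}

\subsection{The Thresholds}

Fix $k\ge4$ and write $\kappa=\lfloor\log_2k\rfloor$. All limits are taken as $T\to\infty$.

\begin{thm}[Weak convergence]\label{thm:clt}
Under Assumption~\ref{ass}, $W\tod\Nor(0,1)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\log q=o\big((\log T)^{\kappa/(\kappa+1)}\big)$;
\item[(b)] the model is homogeneous and $\log q=o(\log T)$.
\end{enumerate}
\end{thm}

\begin{thm}[Sharpness]\label{thm:sharp}
For each $T$ there are $k$-wise independent uniform signs $Y_1,\dots,Y_T$ such that no subsequence of $W$ converges to $\Nor(0,1)$. They can be generated by a model with
$\log q=O\big((\log T)^{\kappa/(\kappa+1)}\big)$, and also by a homogeneous model with $q\le T^{1+o(1)}$.
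\end{thm}

In the network model of~\cite{SCJ}, the $G_t$ are directed graphs on $n$ nodes. Given the past, the edge $i\to j$ appears in $G_{t+1}$ with probability $g(s_t(i,j),d_t(i))$; we take different edges to be conditionally independent. The pair feature $s_t(i,j)$ and the datacube $d_t(i)$ are functions of the local neighborhood of $i$ in the last $p$ graphs, and possibly of node covariates. The state $S_t$ consists of $p+1$ consecutive graphs, so $q\le2^{(p+1)n^2}$.

\begin{cor}\label{cor:net}
Fix $p$, and consider a statistic of the network that satisfies Assumption~\ref{ass}. In the homogeneous case it is asymptotically normal if $n=o(\sqrt{\log T})$. If the features, the link function or the statistic depend on the date, it is asymptotically normal if $n=o((\log T)^{\kappa/(2\kappa+2)})$. Both statements are false with $O$ in place of $o$.
\end{cor}

The positive statements follow at once from Theorem~\ref{thm:clt}. The negative ones are proved in Section~\ref{sec:construct}.

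\begin{remark}
The kernel estimator of~\cite{SCJ} at a fixed query is a ratio $\hat g=\sum_t\hat h(t)/\sum_t\hat f(t)$ of sums of functions of $S_t$. Scale them so that $0\le\hat h(t)\le\hat f(t)\le1$. Let $\bar g$ be the ratio of the expectations of the two sums, and let $Y_t$ be the centered version of $\hat h(t)-\bar g\hat f(t)$. Then $W=(\hat g-\bar g)\sum_t\hat f(t)/\sigma_T$. The corollary therefore applies to the estimator, at any bandwidth, whenever these $Y_t$ satisfy Assumption~\ref{ass}.
\end{remark}

\begin{remark}\label{rem:three}
The restriction $k\ge4$ is necessary. Let $\xi,\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and set $Y_{2i-1}=\varepsilon_i$ and $Y_{2i}=\xi\varepsilon_i$. These signs are three-wise independent, and $W$ converges to $\frac12\delta_0+\frac12\Nor(0,2)$; see~\cite[Theorem~4.2]{BLO}. A homogeneous chain with eight states generates them. In particular, the coefficient in~\cite[Lemma~6.2]{SCJ} has to be read as one between groups of variables, which is how the proof there uses it. That reading is available when the chain itself mixes.
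\end{remark}

\section{Non-normal Sums using Few States}\label{sec:construct}

We expand the sequence in the Haar basis. A function with bounded Haar coefficients has partial sums of order at most $\sqrt T$, so these sums cannot have a normal limit. To evaluate the function at time $t$, the chain needs only the coefficients on one path of a binary tree. The problem is to store that path in far fewer than $\log T$ bits while keeping all the coefficients $k$-wise independent.

Fix an integer $b$ and a complete binary tree with $H$ levels. A \emph{labeling scheme} attaches to each node a seed, which is a possibly empty string of fair bits. All these bits are independent. Each node receives a label in $\mathbb F_2^b$ that is a function of its own seed and those of its ancestors. The \emph{cost} of the scheme is the largest number of seed bits on a path from the root.

\begin{lem}\label{lem:labels}
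For every $k\ge1$ there is a scheme whose labels are uniform and $k$-wise independent, with cost at most $C_{k,b}H^{\kappa/(\kappa+1)}$, where $\kappa=\lfloor\log_2k\rfloor$.
\end{lem}

\begin{proof}
For $k=1$, give every node the same uniform label, stored at the root.

Let $k\ge2$ and $h=\lceil H^{\kappa/(\kappa+1)}\rceil$. After adding fewer than $h$ levels, we can cut the tree into complete subtrees with $h$ levels, which we call pieces. On each piece run an independent copy of the scheme of order $\lfloor k/2\rfloor$, and let $\rho(v)$ be the resulting labels. By induction each copy costs $O(h^{(\kappa-1)/\kappa})$.

Let $\mathrm{pos}(v)$ be the position of $v$ within its piece, and identify the positions with distinct elements of the field of order $2^{h+b}$. At the root of the whole tree store a uniformly random polynomial of degree less than $k$ over this field. Let $\omega(x)$ be the first $b$ bits of its value at $x$. By interpolation the $\omega(x)$ are uniform and $k$-wise independent~\cite{Joffe}. Give $v$ the label
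\[
\lambda(v)=\rho(v)+\omega(\mathrm{pos}(v)).
\]
The cost is $k(h+b)+\lceil H/h\rceil\,O(h^{(\kappa-1)/\kappa})=O(H^{\kappa/(\kappa+1)})$.

It remains to check that $E\prod_{v\in D}\chi_v(\lambda(v))=0$ whenever $1\le|D|\le k$ and the $\chi_v$ are nontrivial characters of $\mathbb F_2^b$. This expectation is a product of one factor for $\omega$ and one for each piece. If $D$ lies in a single piece, its positions are distinct and the factor for $\omega$ vanishes. Otherwise some piece contains between $1$ and $\lfloor k/2\rfloor$ elements of $D$, and the factor for that piece vanishes.
\end{proof}

The next lemma is standard; a proof is in the Appendix.

\begin{lem}\label{lem:quad}
For every $k$ there are $b$ and $\phi:\mathbb F_2^b\to\mathbb R$ such that the image under $\phi$ of a uniform element has the same first $k$ moments as $\Nor(0,1)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
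Let $H=\lceil\log_2T\rceil$. The dyadic subintervals $v$ of $\{1,\dots,2^H\}$ of length at least two form a binary tree with $H$ levels. Label it by Lemma~\ref{lem:labels}, and draw one more independent uniform label $\lambda_*$. Let $\psi_v$ equal $|v|^{-1/2}$ on the left half of $v$, equal $-|v|^{-1/2}$ on the right half, and vanish elsewhere. Define
\[
\Gamma_t=2^{-H/2}\phi(\lambda_*)+\sum_v\phi(\lambda(v))\,\psi_v(t).
\]
The coefficients have the same mixed moments up to degree $k$ as independent standard normals. The Haar basis is orthonormal, so the same is true of the $\Gamma_t$.

Let $\beta=\max|\phi|\ge1$ and $\gamma=1/(4\beta)$. Then $|\Gamma_t|\le\beta(1+\sum_{i\ge1}2^{-i/2})\le4\beta$. Given the seeds, draw independent signs $Y_t$ with means $\gamma\Gamma_t$. For $1\le|D|\le k$,
\[
E\prod_{t\in D}Y_t=\gamma^{|D|}E\prod_{t\in D}\Gamma_t=0 .
\]
Hence the $Y_t$ are uniform and $k$-wise independent, and $\sigma_T^2=T$.

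Put $R_T=T^{-1/2}\sum_{t\le T}\Gamma_t$. At each level of the tree at most one $\psi_v$ has a nonzero sum over $t\le T$, and that sum is at most $|v|^{1/2}$ in absolute value. So $|R_T|\le C\beta$. Given the seeds, $W-\gamma R_T$ is a sum of independent centered terms bounded by $2T^{-1/2}$. Its conditional variance is $1-\gamma^2T^{-1}\sum_t\Gamma_t^2$. This tends to $1-\gamma^2$ in probability, because $k\ge4$ gives $\var(\sum_t\Gamma_t^2)=2T$. Therefore
\[
Ee^{\mathrm i\theta W}=e^{-(1-\gamma^2)\theta^2/2}\,Ee^{\mathrm i\theta\gamma R_T}+o(1).
\]
If $W\tod\Nor(0,1)$ along a subsequence, then $R_T\tod\Nor(0,1)$ along it. This is impossible for uniformly bounded variables.

Let $S_t$ consist of $\lambda_*$, the seeds of the intervals containing $t$, and $Y_t$. To move to $t+1$, keep the seeds of the intervals containing both times, draw the new seeds, and draw $Y_{t+1}$. An interval is never entered twice, so this is a Markov chain. It has $\log q=O(H^{\kappa/(\kappa+1)})$. Appending a counter for $t$ to the state makes the model homogeneous and multiplies $q$ by $T$.
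\end{proof}

\begin{proof}[Proof of the last assertion of Corollary~\ref{cor:net}]
Keep one node linked to and from all the others, so that every two-hop neighborhood is the whole graph. One of the remaining edges of $G_t$ displays $Y_t$. Others store, one bit each, the seeds needed at time $t+1$ and, in the homogeneous case, the counter. This takes $O(\sqrt{\log q})$ nodes.

Given $G_t$ and the date, the edges of $G_{t+1}$ are independent. Each is deterministic, or a fair coin, or present with probability $(1+\gamma\Gamma_{t+1})/2$. Let $s_t(i,j)$ be this probability, using node names as covariates, and let $g(s,d)=s$. When the counter is stored, the feature can read the date from $G_t$.
\end{proof}

\section{Weak Convergence from Unpredictable Blocks}\label{sec:reduce}

We now turn to Theorem~\ref{thm:clt}. Assumption~\ref{ass} for one order implies it for all smaller orders. We may therefore take $k=2^\kappa$ in part (a) and $k=4$ in part (b). From here on, $C$ denotes constants depending only on $k,B,c$.

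Extend the chain to all $t\ge1$ by concatenating independent copies of $(S_1,\dots,S_T)$. The extended chain is Markov, and its law is invariant under a shift by $T$. Let $a$ be uniform on $\{1,\dots,T\}$ and independent of the chain. The symbols $E$ and $P$, and the mutual information $I$, refer to the chain with $a$ held fixed. The symbols $\EE$ and $\PP$ also average over $a$ and any other random indices. These averages are unchanged when $a$ is replaced by $a+t$.

We use two lengths, a margin $\ell$ and a block length $L$, which satisfy
\begin{equation}\label{eq:lengths}
T^{1/4}\le\ell\le T^{1/2},\qquad L/\ell\to\infty,\qquad L/\ell=T^{o(1)}.
\end{equation}
Define the trimmed block sum and its predictability by
\[
Z_a=L^{-1/2}\sum_{t=a+\ell}^{a+L-\ell}Y_t,\qquad \delta_T=\EE\big|E[Z_a\mid S_a]\big| .
\]
We measure the memory of the chain by
\[
\iota(r)=\EE\,I(S_a;S_{a+r}),\qquad \Delta(r)=\iota(\ell)-\iota(r)\quad(r\ge\ell).
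\]
By the data processing inequality, $\iota$ is nonincreasing, and its values lie in $[0,\log q]$. It need not become small. The first lemma below says that it is nevertheless nearly flat over a long range of scales. The three lemmas are proved in the Appendix.

\begin{lem}\label{lem:scale}
Let $s_1,\dots,s_m$ be positive integers. For large $T$ there is an integer $\ell\in[T^{1/4},T^{1/2}]$ such that $\Delta(2^{s_i}\ell)\le4ms_i\log q/\log T$ for every $i$.
\end{lem}

\begin{lem}\label{lem:moments}
For $t_1\le\dots\le t_d$ with $d\le k$ and $r=t_{e+1}-t_e\ge1$,
\begin{equation}\label{eq:cov}
|\cov(Y_{t_1}\cdots Y_{t_e},\,Y_{t_{e+1}}\cdots Y_{t_d})|\le4Br^{-k}.
\end{equation}
For every interval $J$ we have $\|\sum_{t\in J}Y_t\|_k\le C|J|^{1/2}$. If $T$ is large and $D$ is a set of between $2$ and $k$ nonnegative multiples of $L$, then
\begin{equation}\label{eq:multi}
\Big|E\prod_{t\in D}Z_{a+t}\Big|\le T^{-1/3}.
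\end{equation}
\end{lem}

\begin{lem}\label{lem:dec}
Let $U,U',\xi$ be any finite-valued random variables with $I(U;\xi\mid U')\le\eta$.
\begin{enumerate}
\item[(i)] If $Z$ is a function of $(U',\xi)$, then
$E\big|E[Z\mid U,U']-E[Z\mid U']\big|\le2(1+EZ^2)\,\eta^{1/4}$.
\item[(ii)] Let $F_x$ be a function of $(U',\xi)$ for each value $x$ of $U$, and put $\Phi=\sum_xP(U=x\mid U')F_x^2$. Then for all $\lambda,K>0$,
\[
P(\Phi\ge\lambda^2e^{-K})\ge P(|F_U|\ge\lambda)-(\eta+1)/K .
\]
\end{enumerate}
\end{lem}

To apply the last lemma, note that for $s\le t\le t'$ the Markov property gives
\[
I(S_t;S_{t'}\mid S_s)=I(S_t;S_{t'})-I(S_s;S_{t'}).
\]
The left side is unchanged if we adjoin later states to $S_{t'}$, or states at times in $[s,t]$ to $S_t$. So, if $\xi$ depends only on states at times at least $a+t+\ell$,
\begin{equation}\label{eq:info}
\EE\,I(S_{a+t};\xi\mid S_a)\le\Delta(t+\ell),\qquad\text{and}\qquad \EE\,I(S_{a+L};Z_a\mid S_a)\le\Delta(L).
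\end{equation}
Since $E[Z_{a+t}\mid S_a,S_{a+t}]=E[Z_{a+t}\mid S_{a+t}]$, Lemma~\ref{lem:dec}(i) yields
\begin{equation}\label{eq:shift}
\Big|\,\EE\big|E[Z_{a+t}\mid S_a]\big|-\delta_T\Big|\le C\Delta(t+\ell)^{1/4}\qquad(t\ge0).
\end{equation}

\begin{prop}\label{prop:reduce}
Suppose that \eqref{eq:lengths} holds, $\Delta(L)\to0$ and $\delta_T\to0$. Then $W\tod\Nor(0,1)$.
\end{prop}

\begin{proof}
By \eqref{eq:info} and Lemma~\ref{lem:dec}(i), $E[Z_a\mid S_a,S_{a+L}]\to0$ in $L^1(\PP)$. It is bounded in $L^4(\PP)$, so it also tends to zero in $L^2(\PP)$. The full block sum $V_a=L^{-1/2}\sum_{t=a+1}^{a+L}Y_t$ satisfies $\|V_a-Z_a\|_2\le C(\ell/L)^{1/2}$. Hence the numbers $e_a=E\big(E[V_a\mid S_a,S_{a+L}]^2\big)$ satisfy $\EE e_a\to0$.

Choose $a_0\in\{1,\dots,L\}$ so that the sum of $e_a$ over $a\le T$ with $a\equiv a_0\pmod L$ is at most $(T/L)\EE e_a$. Put $a_i=a_0+iL$ and $m=\lfloor(T-a_0)/L\rfloor\sim T/L$, and let
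\[
W'=m^{-1/2}\sum_{i=0}^{m-1}V_{a_i},\qquad \Sigma=\frac1m\sum_{i=0}^{m-1}V_{a_i}^2,\qquad v=\sigma_T^2/T\in[c,C].
\]
Two intervals of length at most $L$ are left out, so $\|W'-\sqrt v\,W\|_2\to0$. At most $mr$ pairs of times at distance $r$ lie in different blocks. By \eqref{eq:cov}, it follows that $E\Sigma=EW'^2+O(1/L)=v+o(1)$. For nonadjacent blocks \eqref{eq:cov} also gives $|\cov(V_{a_i}^2,V_{a_{i'}}^2)|\le4BL^{2-k}$. Thus $\var\Sigma\le C/m+CL^{-2}\to0$.

Let $\mathcal G=\sigma(S_{a_0},\dots,S_{a_m})$. Given $\mathcal G$ the blocks are independent, and the law of each depends only on its two endpoints. Consequently
\[
\var(W'\mid\mathcal G)=E[\Sigma\mid\mathcal G]-\frac1m\sum_iE[V_{a_i}\mid\mathcal G]^2=v+o(1)\quad\text{in }L^1 .
\]
This in turn gives $E\big(E[W'\mid\mathcal G]^2\big)=EW'^2-E\var(W'\mid\mathcal G)\to0$. Finally, the conditional third absolute central moments of the terms $m^{-1/2}V_{a_i}$ have a sum with expectation $O(m^{-1/2})$. The Berry--Esseen theorem, applied conditionally on $\mathcal G$, completes the proof.
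\end{proof}

\section{Weak Convergence for General Chains}\label{sec:general}

Suppose that a state predicts many later block sums. Squaring the resulting test produces a test made of products of two block sums. Where $\iota$ is nearly flat, an earlier state can choose the coefficients of this new test at a small price. After $\kappa$ squarings we reach products of $2^\kappa$ block sums, which contradicts \eqref{eq:multi}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}(a)]
Let $u=\lceil(\log T)^{1/(\kappa+1)}\rceil$, so that $\log q=o(u^\kappa)$. Set
\[
L_0=L=2^u\ell,\qquad M_i=2^{u^i},\qquad L_i=M_iL_{i-1}\quad(1\le i\le\kappa).
\]
Since $\log_2(L_i/\ell)=O(u^i)$ for $i\ge1$, Lemma~\ref{lem:scale} provides $\ell$ such that \eqref{eq:lengths} holds and
\begin{equation}\label{eq:flat}
\Delta(L_i)=o(u^{i-1})\qquad(1\le i\le\kappa).
\end{equation}
In particular $\Delta(L)\le\Delta(L_1)\to0$. By Proposition~\ref{prop:reduce} it suffices to show $\delta_T\to0$. Suppose instead that $\delta_T\ge\delta>0$ along a subsequence, and restrict to large $T$ in it.

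\medskip\noindent\emph{Forms and tests.}
Let $\mathcal C_0=\{\{0\}\}$. Let $\mathcal C_i$ be the list, with multiplicity, of the sets
\[
(mL_{i-1}+D)\cup(m'L_{i-1}+D'),\qquad 0\le m,m'<M_i,\quad m\ne m',\quad D,D'\in\mathcal C_{i-1}.
\]
Each member of $\mathcal C_i$ consists of $2^i$ distinct multiples of $L$ in $[0,L_i)$. A \emph{form of level $i$ at $a$} is a random variable
\[
\Psi=\frac1{|\mathcal C_i|}\sum_{D\in\mathcal C_i}c_D\prod_{t\in D}Z_{a+t},
\]
with constants $|c_D|\le1$. The forms of a given level at $a$ make up a convex set. They have three further properties.

\begin{enumerate}
\item[(F1)] If $\Psi_m$ is a form of level $i-1$ at $a+mL_{i-1}$ for each $0\le m<M_i$, then
\[
\Big(\frac1{M_i}\sum_m\Psi_m\Big)^2=\Psi+\frac1{M_i^2}\sum_m\Psi_m^2,
\]
where $\Psi$ is a form of level $i$ at $a$. This follows by expanding the square.
\item[(F2)] For $i<\kappa$ we have $E\sup_\Psi\Psi^2\le C$, the supremum being over forms of level $i$ at $a$. Indeed $\Psi^2\le|\mathcal C_i|^{-1}\sum_D\prod_{t\in D}Z_{a+t}^2$, and H\"older's inequality applies because $2^{i+1}\le k$.
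\item[(F3)] A form of level $\kappa$ has $|E\Psi|\le T^{-1/3}$, by \eqref{eq:multi}.
\end{enumerate}

A \emph{test of level $i$} is a family indexed by times $a$ and states $x$,
\[
F_{a,x}=\frac1{M_i}\sum_{m=0}^{M_i-1}\Psi_{a,x,m},
\]
where $\Psi_{a,x,m}$ is a form of level $i-1$ at $a+mL_{i-1}$ whose coefficients are $T$-periodic in $a$. We claim that for each $1\le i\le\kappa$ there are a test of level $i$, a constant $\pi_i>0$ and a threshold $\lambda_i=e^{-o(u^i)}$ such that
\begin{equation}\label{eq:claim}
\PP(|F_{a,S_a}|\ge\lambda_i)\ge\pi_i .
\end{equation}

\medskip\noindent\emph{The first level.}
Take $\Psi_{a,x,m}=\operatorname{sign}(E[Z_{a+mL}\mid S_a=x])\,Z_{a+mL}$. Here and below, states of probability zero receive the zero form. By \eqref{eq:shift} and \eqref{eq:flat},
\[
\EE F_{a,S_a}\ge\delta_T-C\Delta(L_1)^{1/4}\ge\delta/2 .
\]
By (F2), $\EE F_{a,S_a}^2\le C$. The Paley--Zygmund inequality gives \eqref{eq:claim} with $\lambda_1=\delta/4$ and $\pi_1=\delta^2/(16C)$.

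\medskip\noindent\emph{From level $i$ to level $i+1$.}
Suppose that \eqref{eq:claim} holds for some $i<\kappa$. For $0\le m<M_{i+1}$ write $a'=a+mL_i$, and define the nonnegative variables
\[
\Phi_{a,y,m}=\sum_xP(S_{a'}=x\mid S_a=y)\,F_{a',x}^2 .
\]
Let $m$ be uniform and independent of everything else. Then \eqref{eq:claim} holds with $a'$ in place of $a$. Each $F_{a',x}$ is a function of the segment $\xi$ of the chain from time $a'+\ell$ to time $a'+L_i$.

Apply Lemma~\ref{lem:dec}(ii) under $\PP$, with $U=S_{a'}$ and $U'=(a,m,S_a)$. By \eqref{eq:info} and \eqref{eq:flat} we can take $\eta=\Delta(L_{i+1})=o(u^i)$. With $K=2(\eta+1)/\pi_i$ we obtain
\[
\PP(\Phi_{a,S_a,m}\ge\tau)\ge\pi_i/2,\qquad \tau:=\lambda_i^2e^{-K}=e^{-o(u^i)} .
\]
So, with probability at least $\pi_i/4$, at least a fraction $\pi_i/4$ of the indices $m$ satisfy $\Phi_{a,S_a,m}\ge\tau$. Since every $\Phi_{a,S_a,m}$ is nonnegative,
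\begin{equation}\label{eq:avg}
\PP\Big(\frac1{M_{i+1}}\sum_m\Phi_{a,S_a,m}\ge\frac{\tau\pi_i}4\Big)\ge\frac{\pi_i}4 .
\end{equation}

By (F1) and convexity, $\Phi_{a,y,m}=\Psi'_{a,y,m}+R_{a,y,m}$, where $\Psi'_{a,y,m}$ is a form of level $i$ at $a'$ and $R_{a,y,m}\ge0$. By (F2), $E\max_yR_{a,y,m}\le C/M_i$. Hence the average of $R_{a,S_a,m}$ over $m$ exceeds $\tau\pi_i/8$ with probability at most $8C/(M_i\tau\pi_i)$. This tends to zero, because $M_i=2^{u^i}$.

It now follows from \eqref{eq:avg} that the test $F'_{a,y}=M_{i+1}^{-1}\sum_m\Psi'_{a,y,m}$ satisfies \eqref{eq:claim} at level $i+1$, with $\lambda_{i+1}=\tau\pi_i/8$ and $\pi_{i+1}=\pi_i/8$.

\medskip\noindent\emph{The contradiction.}
At level $\kappa$ we sum over all states and use (F1)--(F3):
\[
\pi_\kappa\lambda_\kappa^2\le\EE F_{a,S_a}^2\le\EE\sum_xF_{a,x}^2\le q\big(T^{-1/3}+C\,2^{-u^\kappa}\big).
\]
The left side is $e^{-o(u^\kappa)}$. The right side is at most $2^{-(1-o(1))u^\kappa}$, since $\log q=o(u^\kappa)$ and $u^\kappa=o(\log T)$. This is a contradiction.
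\end{proof}

\section{Weak Convergence for Homogeneous Chains}\label{sec:hom}

The chain of Section~\ref{sec:construct} is told the date at no cost in memory. A homogeneous chain has to keep time by itself. We show that, over a range of scales where $\iota$ is flat, its conditional law is almost periodic with a short period. A state then makes nearly the same prediction for many different blocks, and this common prediction must be small.

Let $\Pi$ be the transition matrix and $\mu_s^x=\Pi^s(x,\cdot)$. We write $\|\cdot\|$ for total variation distance, normalized to be at most one. Under the hypothesis of Theorem~\ref{thm:clt}(b), choose integers $u\to\infty$ with $u\log q=o(\log T)$. Put $L=2^u\ell$ and $N=2^uL$. Lemma~\ref{lem:scale} provides $\ell$ such that \eqref{eq:lengths} holds and
\begin{equation}\label{eq:flat2}
\Delta(2N)\to0 .
\end{equation}
Call $a$ \emph{interior} if $a+2N\le T$. This has probability tending to one.

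The first lemma says that a single observation from $\mu^x_s$ nearly identifies $\mu^x_s$.

\begin{lem}\label{lem:recover}
Let $s$ be uniform on $\{0,\dots,N-1\}$ and independent of $a$ and the chain. There is a stochastic matrix $Q=Q_T$ such that, with $x=S_a$,
\[
\EE\sum_y\mu_s^x(y)\,\|Q(y,\cdot)-\mu_s^x\|\to0 .
\]
\end{lem}

\begin{proof}
Since $\ell/N\to0$, we may take $s$ uniform on $\{\ell,\dots,N-1\}$. Put $\Theta=(a,s,S_a)$, $U=S_{a+s}$ and $V=S_{a+s+\ell}$. Write $\II$ and $\HH$ for information and entropy under $\PP$. By \eqref{eq:info}, $\II(U;V\mid\Theta)\le\Delta(2N)$. Pinsker's inequality, restricted to interior $a$, gives
\begin{equation}\label{eq:fwd}
\EE\|\Pi^\ell(U,\cdot)-\mu^x_{s+\ell}\|\to0 .
\end{equation}

The variables $U$ and $V$ have the same law under $\PP$. Also, the entropy of $S_{a+t}$ at fixed $a$, averaged over $a$, does not depend on $t$. Therefore
\[
\II(\Theta;U)-\II(\Theta;V)=\HH(V\mid\Theta)-\HH(U\mid\Theta)=\EE[\iota(s)-\iota(s+\ell)]\le\Delta(2N).
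\]
Let $\chi$ indicate that the times $a+s$ and $a+s+\ell$ lie in different copies of the chain. It is a function of $\Theta$, and $\PP(\chi=1)=\ell/T$. When $\chi=0$, the law of $V$ given $(U,\Theta)$ is $\Pi^\ell(U,\cdot)$. Thus
\[
\II(\Theta;V\mid U)\le\HH(\chi)+(\ell/T)\log q\to0 .
\]
By the chain rule, $\II(\Theta;U\mid V)=\II(\Theta;U)-\II(\Theta;V)+\II(\Theta;V\mid U)\to0$.

Let $R(v,\cdot)$ be the law of $U$ given $V=v$. By Pinsker's inequality, redrawing $U$ from $R(V,\cdot)$ changes the law of $(\Theta,U)$ by $o(1)$ in total variation. Hence $\EE\|\mu^x_{s+\ell}R-\mu^x_s\|\to0$. Together with \eqref{eq:fwd}, this proves the lemma for $Q=\Pi^\ell R$.
\end{proof}

The second lemma is deterministic. Its point is that the error does not grow with the number of periods.

\begin{lem}\label{lem:period}
Let $\Pi,Q$ be stochastic matrices on at most $q$ states, where $q\ge2$, and let $\mu_s=\mu_0\Pi^s$. Let $\epsilon\le1/16$ and $N\ge72q^2$. Call an integer $s\in[0,N)$ bad if
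\[
\sum_y\mu_s(y)\|Q(y,\cdot)-\mu_s\|>\epsilon,
\]
and good otherwise. If fewer than $N/400$ times are bad, there is an integer $1\le h_0\le3q$ such that
\[
\|\mu_s-\mu_{s+h}\|\le4\epsilon
\]
for all $s\ge N/2$ and all multiples $h$ of $h_0$ with $0\le h\le N/8$.
\end{lem}

\begin{proof}
Write $d(s,s')=\|\mu_s-\mu_{s'}\|$. Multiplication by $\Pi$ is a contraction, so $d(s,s+h)$ is nonincreasing in $s$.

Let $s$ and $s'$ be good. For every $y$ we have $d(s,s')\le\|Q(y,\cdot)-\mu_s\|+\|Q(y,\cdot)-\mu_{s'}\|$. Sum this against $\min(\mu_s,\mu_{s'})$, which has mass $1-d(s,s')$. We get $d(s,s')(1-d(s,s'))\le2\epsilon$. Since $8\epsilon\le1/2$, it follows that
\begin{equation}\label{eq:gap}
s,s'\text{ good and }d(s,s')\le8\epsilon\quad\Longrightarrow\quad d(s,s')\le4\epsilon .
\end{equation}

There is $s_0<N/4$ such that every interval in $[0,N)$ starting at $s_0$ has at most a fraction $1/100$ of bad times. Otherwise we could cover $[0,N/4)$ by consecutive intervals, each with a larger fraction, and find more than $N/400$ bad times.

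The interval $[s_0,s_0+3q)$ contains more than $q$ good times. Each good $s$ has a state $y$ with $\|Q(y,\cdot)-\mu_s\|\le\epsilon$, and two of these times share the same $y$. Let $h_0$ be their difference. Then $d(s,s+h_0)\le2\epsilon$ for all $s\ge s_0+3q$.

Put $w(h)=h+3q\sqrt h$. For $h\le N/8$ we have $w(h)\le N/4$. So it suffices to prove, by induction on the positive multiples $h\le N/8$ of $h_0$, that
\[
d(s,s+h)\le4\epsilon\qquad\text{for all }s\ge s_0+w(h).
\]
The case $h=h_0$ is done. Write a larger multiple as $h=h'+h''$, where $h',h''\le2h/3$ are positive multiples of $h_0$. Let $w=w(h)$. Then $w>10$ and $w(h'),w(h'')\le0.82w$. By the triangle inequality, $d(s,s+h)\le8\epsilon$ for all $s\ge s_0+0.82w$.

There are at least $0.18w-1$ integers $s$ in $[s_0+0.82w,\,s_0+w]$. For each of them, $s$ and $s+h$ lie in $[s_0,s_0+2w]\subset[0,N)$. That interval contains at most $(2w+1)/100$ bad times, and each of these rules out at most two choices of $s$. Since $0.18w-1>(2w+1)/50$, some choice has both $s$ and $s+h$ good. By \eqref{eq:gap} it satisfies $d(s,s+h)\le4\epsilon$, and by monotonicity so does every later time.
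\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(b)]
Put $t=N/2$ and $M=N/(8L)\to\infty$. For $0\le i<M$, let $m_i$ and $v_i$ be the conditional mean and standard deviation of $Z_{a+t+iL}$ given $S_a$. By \eqref{eq:shift}, \eqref{eq:flat2} and Proposition~\ref{prop:reduce}, it suffices to show that $\EE|m_0|\to0$.

We have $q=T^{o(1)}$, so $N\ge72q^2$ for large $T$. By Lemma~\ref{lem:recover} and Markov's inequality, there are $\epsilon\to0$ and an event, determined by $(a,S_a)$ and of probability tending to one, on which $a$ is interior and Lemma~\ref{lem:period} applies to $\mu_s=\mu_s^{S_a}$. On this event let $h_i$ be the largest multiple of $h_0$ not exceeding $iL$.

For $0\le s\le N$ consider the uncentered sums
\[
\zeta_s=L^{-1/2}\sum_{r=\ell}^{L-\ell}f(S_{a+s+r})=Z_{a+s}+c_{a,s},
\]
where $c_{a,s}$ is deterministic given $a$. Given $S_a=x$, the law of $\zeta_s$ is the image of $\mu^x_s$ under a Markov kernel that does not depend on $s$. So the conditional laws of $\zeta_t$ and $\zeta_{t+h_i}$ are within $4\epsilon$. Moreover $|\zeta_{t+h_i}-\zeta_{t+iL}|\le6q/\sqrt L$.

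Two laws at distance $d\le1/2$ have means that differ by at most $\sqrt{2d}$ times the sum of their standard deviations. Indeed, they share a mixture component of weight $1-d$, and the mean of that component is within $\sqrt{d/(1-d)}$ standard deviations of the mean of each law. On our event we therefore have
\[
|m_0+c_{a,t}-m_i-c_{a,t+iL}|\le C\sqrt\epsilon\,(v_0+v_i)+Cq/\sqrt L .
\]

Now average over $i<M$. The right side tends to zero in probability, because $\EE v_i\le C$ and $q/\sqrt L\to0$. By Jensen's inequality and \eqref{eq:multi},
\[
\EE\Big(\frac1M\sum_im_i\Big)^2\le C/M+T^{-1/3}\to0 .
\]
Hence $m_0-c_a\to0$ in probability, for some $c_a$ depending only on $a$.

Let $m_0'$ be a conditionally independent copy of $m_0$ given $a$. Then $m_0-m_0'$ tends to zero in probability and is bounded in $L^2(\PP)$. Since $m_0'$ has mean zero given $a$, we conclude that $\EE|m_0|\le\EE|m_0-m_0'|\to0$.
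\end{proof}

\section{Related Work}\label{sec:related}

Two lines of work meet in our question: counterexamples under limited independence, and limit theorems for arrays of Markov chains.

Janson~\cite{Janson} gave pairwise independent sequences that violate the central limit theorem. Pruss~\cite{Pruss} did so for every order $k$, and Bradley and Pruss~\cite{BP} made the example stationary. Boglioni Beaulieu, Lafaye de Micheaux and Ouimet~\cite{BLO} obtain explicit non-normal limits for $k=3$, and observe that their method appears to give normal limits once $k\ge4$. These papers do not consider memory. The construction in~\cite{Pruss,BP} is hierarchical, as ours is, but it draws fresh signs at every level, so a direct implementation stores order $\log T$ bits. Lemma~\ref{lem:labels} goes below that order, and Theorem~\ref{thm:clt} shows that no construction can go further. Reusing one long seed together with many short fresh ones is a familiar device in pseudorandomness~\cite{NZ}.

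Central limit theorems for inhomogeneous chains go back to Dobrushin~\cite{Dob}. His theorem and its successors impose conditions on the chain, such as bounds on contraction coefficients~\cite{Dob}, bounds on maximal correlations~\cite{Pel12}, or ellipticity~\cite{HPW}. Majumder, Martin and Lahiri~\cite{MML} treat chains of growing order through return times to a fixed state. Theorem~\ref{thm:clt} restricts only the size of the chain. Its mixing hypothesis is of the type used by Doukhan and Louhichi~\cite{DL} for moment bounds. By contrast, Stein's method as used in~\cite{Bol,SCJ} needs one summand to be nearly independent of an unbounded number of others.

Several ingredients of our proofs come from elsewhere. Conditioning a block sum on both of its endpoints is the method of Peligrad~\cite{Pel20}, who used it to prove a central limit theorem with random centering for a fixed stationary chain. Selecting a scale at which an information quantity has stopped decreasing is in the spirit of Tao's entropy decrement argument~\cite{Tao}. The repeated squaring in Section~\ref{sec:general} follows the pattern of van der Corput's inequality and of the Gowers norms~\cite{Gow}. The dichotomy \eqref{eq:gap} was suggested by the zero--two law of Ornstein and Sucheston~\cite{OS}.

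\section{Conclusions}\label{sec:conc}

Mixing of four summands at a time forces a normal limit for any Markov chain that is not too large. At order $k\ge4$, the number of bits of state needed to escape this conclusion has order $(\log T)^{\kappa/(\kappa+1)}$ when the chain is told the date, and order $\log T$ when it is not. For networks and $k=4$, the critical numbers of nodes have orders $(\log T)^{1/3}$ and $(\log T)^{1/2}$. For larger networks with unrestricted features, mixing of a fixed order cannot by itself justify a normal approximation.

We have not determined the constants at the thresholds or a rate of convergence. Our network examples use features designed for the purpose, and we do not know whether common neighbors and last-link times alone can produce them.

\section{Appendix}

\subsection{Proofs for Section~\ref{sec:construct}}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
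Gauss--Hermite quadrature gives distinct nodes $x_1,\dots,x_k$ and positive weights $w_i$, summing to one, that reproduce the normal moments up to degree $2k-1$. The map $x\mapsto(\sum_iw_ix_i^r)_{1\le r\le k}$ has Jacobian $(rw_ix_i^{r-1})_{r,i}$. This is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, any nearby weights reproduce the first $k$ moments after a small change of the nodes. Choose weights that are multiples of $2^{-b}$ and sum to one. Let $\phi$ take each node as its value on the corresponding fraction of $\mathbb F_2^b$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:reduce}}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\nu$ range over the integers in $[\frac14\log_2T,\frac12\log_2T]$. For large $T$ there are at least $\frac14\log T$ of them. Since $\iota$ is nonincreasing with values in $[0,\log q]$, telescoping gives
\[
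\sum_\nu\sum_{i=1}^m\frac{\iota(2^\nu)-\iota(2^{\nu+s_i})}{s_i}\le m\log q .
\]
All terms are nonnegative. Take $\ell=2^\nu$ for a value of $\nu$ that minimizes the inner sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Within one copy of the chain, \eqref{eq:cov} is the usual covariance inequality for bounded strongly mixing variables. If $t_e$ and $t_{e+1}$ lie in different copies, the covariance is zero. Otherwise the factors from other copies come out as expectations of modulus at most one.

For the moment bound we follow~\cite{DL}. Let $A_d$ be the sum of $|EY_{t_1}\cdots Y_{t_d}|$ over $t_1\le\dots\le t_d$ in $J$, so that $A_1=0$. Split each tuple at its first largest gap. At most $|J|(r+1)^{d-2}$ tuples have a largest gap of size $r$ at a given place. Hence, for $2\le d\le k$,
\[
A_d\le\sum_{e=1}^{d-1}A_eA_{d-e}+C|J|\sum_{r\ge0}(r+1)^{d-2-k}.
\]
The series converges, and induction gives $A_d\le C|J|^{d/2}$. Since $k$ is even, $E|\sum_{t\in J}Y_t|^k\le k!\,A_k$.

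For \eqref{eq:multi}, expand the product. In each term the earliest factor has mean zero and is at distance at least $2\ell$ from the others. By \eqref{eq:cov} and \eqref{eq:lengths}, the total is at most
\[
4BL^{k/2}\ell^{-k}\le T^{-k/8+o(1)}\le T^{-1/3}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
(i) The case $\eta=0$ is immediate. By the inequalities of Pinsker and Jensen, the laws of $\xi$ given $(U,U')$ and given $U'$ have expected distance at most $\sqrt{\eta/2}$. Truncating $Z$ at $\pm z$ bounds the left side by $2z\sqrt{\eta/2}+2EZ^2/z$. Take $z=\eta^{-1/4}$.

(ii) Let $P'$ be the law of $(U,U',\xi)$ obtained by redrawing $U$ from its conditional law given $U'$, independently of $\xi$. The relative entropy of $P$ with respect to $P'$ is $I(U;\xi\mid U')\le\eta$. Consider the event
\[
A=\{|F_U|\ge\lambda,\ \Phi<\lambda^2e^{-K}\}.
\]
Under $P'$, the conditional mean of $F_U^2$ given $(U',\xi)$ is $\Phi$. Markov's inequality therefore gives $P'(A)\le e^{-K}$. Applying the data processing inequality to the indicator of $A$, we get $\eta\ge KP(A)-\log2$. Thus $P(A)\le(\eta+1)/K$, which proves the claim.
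\end{proof}

\end{document}
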